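# A Short Proof of the Risk Bound for Dense ReLU Networks in Temporal-Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Madrid Padilla, Zhang, Luo, Wang and Madrid Padilla (2024), which bounds the error of least squares over fully connected ReLU networks under temporal and spatial dependence. Bessel's inequality lets us treat the spatial noise and the measurement error together, whatever their dependence within a time point. The stochastic analysis then reduces to one Rademacher average, which a union bound controls. No chaining, peeling, coupling construction or covariance inequality is needed. The bound holds in expectation, and the logarithmic exponent drops from $7.3$ to $6$. We take the mixing assumption to concern the joint process, as the original paper does in its discussion, and show by example that separate mixing of the components is not enough.

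## 1 Introduction

Deep ReLU networks estimate a composition of smooth functions at a rate determined by its components rather than by the ambient dimension. For independent data, this was proved by Schmidt-Hieber (2020) for sparse networks and by Kohler and Langer (2021) for fully connected ones.

Later work allows dependence. Ma and Safikhani (2022) study time series, while Yan, Yao and Zhou (2025) and Li (2026) study repeated measurements on independent units. Madrid Padilla et al. (2024), cited below as [MZLWM], allow both kinds of dependence at once. This paper gives a simpler proof of their Theorem 1.

### 1.1 Temporal-Spatial Model

At each time $i=1,\dots,n$ we observe

$$
y_{ij}=f^*(x_{ij})+\gamma_i(x_{ij})+\epsilon_{ij},\qquad j=1,\dots,m_i. \tag{1}
$$

The locations $x_{ij}\in[0,1]^d$ are random, $\gamma_i$ is a random field, and $\epsilon_{ij}$ is a measurement error. We call $D_i=(x_{ij},y_{ij})_{j\le m_i}$ the $i$th *row* of the data. The least squares estimator over a class $\mathfrak F$ is a measurable minimizer

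$$
\widehat f\in\operatorname*{arg\,min}_{f\in\mathfrak F}\ \frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\bigl(y_{ij}-f(x_{ij})\bigr)^2. \tag{2}
$$

### 1.2 Summary of Results

**The risk bound.** Theorem 1 recovers the main theorem of [MZLWM] for both of their architectures and for any growth of the $m_i$ with $n$. It follows from Theorem 2, an oracle inequality for classes of finite pseudodimension. As in [MZLWM], the only facts quoted about networks are an approximation rate and a dimension bound.

**From row signs to individual signs.** The noise within a row is dependent, so symmetrization supplies only one random sign per row. The desired rate requires one sign per observation. We pass from the first kind to the second in a few lines, at a cost that becomes the $1/n$ term of the theorem. This is Step 3 in the proof of Proposition 4, and we know of no earlier use of it. The other tools are standard and are credited in Section 3.2.

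### 1.3 Notation

Let $N=\sum_i m_i$, $m_0=\min_i m_i$ and $m=(n^{-1}\sum_i m_i^{-1})^{-1}$. We write $\|\cdot\|$ for the $\mathcal L_2$ norm under the design distribution $\mu$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$. The truncation of a number or function $v$ at level $T$ is $v_T=\max\{-T,\min\{v,T\}\}$.

For $I\subseteq\{1,\dots,n\}$ and an array $v=(v_{ij})$, put

$$
\langle v\rangle_I=\sum_{i\in I}\frac1{m_i}\sum_{j=1}^{m_i}v_{ij}.
$$

Inside these brackets, a function $g$ stands for the array $g(x_{ij})$, and products are entrywise. Thus $\mathbb E\langle g^2\rangle_I=|I|\,\|g\|^2$.

The constants in $\lesssim$ and $\asymp$ do not depend on $n$ or the $m_i$. Random fields are jointly measurable. Function classes are pointwise measurable, so all suprema may be taken over countable subclasses. For networks, one uses rational weights.

### 1.4 Outline

Section 2 recalls the network class and the results that we quote. Section 3 states the assumptions and theorems and compares the proof with earlier ones. Section 4 concludes. The Supplementary Material contains the complete proofs.

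## 2 Background on Fully Connected Neural Networks

**Definition 1.** The class $\mathcal F(L,r)$ consists of the real-valued feedforward networks with $L$ hidden layers of $r$ ReLU units each and an affine output unit. Weights and biases are unrestricted.

**Definition 2.** Write $p=q+s$, with $q$ a nonnegative integer and $0<s\le1$. A function on $\mathbb R^K$ is *$(p,C)$-smooth* if its partial derivatives of order $q$ exist and are $s$-Hölder with constant $C$.

**Definition 3** (Kohler and Langer, 2021). Let $\mathcal P\subseteq[1,\infty)\times\mathbf Z^+$, and let $\mathcal H(0,\mathcal P)$ be the set of coordinate functions. For $l\ge1$, the class $\mathcal H(l,\mathcal P)$ consists of the functions $u(h_1,\dots,h_K)$ with $h_1,\dots,h_K\in\mathcal H(l-1,\mathcal P)$, where the *component* $u$ is $(p,C)$-smooth for some $(p,K)\in\mathcal P$.

The *pseudodimension* of a class $\mathfrak F$ is the VC dimension of the indicators $(x,t)\mapsto\mathbf 1\{f(x)>t\}$, $f\in\mathfrak F$. We quote three results, none of which involves random data.

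**Fact A** (Yang, 2025, Theorem 2.1, in the uniform norm). Let $u$ be $(p,C)$-smooth on $\mathbb R^K$, with bounded derivatives of orders $0,\dots,q$, and let $Q$ be a cube. For all $L,r\ge C_1$, some network with $L$ hidden layers of width $r$ is within $C_1(Lr)^{-2p/K}$ of $u$ on $Q$. The constant $C_1$ depends only on $p,K,C,Q$ and the derivative bound.

**Fact B** (Bartlett et al., 2019, Theorem 7). A ReLU architecture with $W$ parameters and $L$ layers has pseudodimension $O(WL\log W)$. In particular, $\mathcal F(L,r)$ has pseudodimension at most $C_dL^2r^2\log(eLr)$.

**Fact C** (Sauer, 1972). A class of indicators with VC dimension at most $V$ has at most $(q+1)^V$ restrictions to any set of $q$ points.

## 3 Risk Bounds for Temporal-Spatial Models

### 3.1 Main Result

We keep the numbering of the assumptions in [MZLWM] and omit the clauses that our proof does not use.

**Assumption 1 (Observation model).** The data follow (1), and every $x_{ij}$ has the same distribution $\mu$.

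**Assumption 2 (Noise conditions).**

**a.** $\mathbb E(\epsilon_{ij}\mid x_{ij})=0$ and $\mathbb E(e^{t\epsilon_{ij}}\mid x_{ij})\le e^{\sigma_\epsilon^2t^2/2}$ for all real $t$.

**b.** For all $i$ and $x$, we have $\mathbb E\gamma_i(x)=0$, $\mathbb E\gamma_i(x)^2\le\sigma_\gamma^2$ and $\mathbb Ee^{c_\gamma\gamma_i(x)^2}\le M_\gamma$, where $c_\gamma,M_\gamma>0$ are constants.

In [MZLWM] the fields are also identically distributed and satisfy a further moment condition.

**Assumption 3 (Regularity and sampling balance).**

**a.** $m_i\asymp m$, uniformly in $i$.

**b.** $\|f^*\|_\infty\le\mathcal A_{nm}/4$, where $\mathcal A_{nm}$ is the truncation level.

**c.** $f^*\in\mathcal H(l,\mathcal P)$. The smoothness indices, input dimensions, and Lipschitz and Hölder constants of its components are bounded. So are their derivatives of orders $0,\dots,q$.

The rate and the network size are expressed through

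$$
\phi_{nm}=\max_{(p,K)\in\mathcal P}(nm)^{-\frac{2p}{2p+K}},\qquad M_{nm}=\max_{(p,K)\in\mathcal P}(nm)^{\frac{K}{2(2p+K)}}.
$$

For the last assumption, recall that the $\beta$-mixing coefficient of two random elements is the total variation distance between their joint law and the product of their laws. For a sequence, $\beta(s)$ is the supremum over $t$ of this coefficient between the terms up to time $t$ and the terms from time $t+s$ on.

**Assumption 4 (Design and dependence structure).**

**a.** The distribution $\mu$ is supported on $[0,1]^d$.

**b.** The sequence $\bigl((x_{ij})_j,\gamma_i,(\epsilon_{ij})_j\bigr)_i$ satisfies $\beta(s)\lesssim e^{-C_\beta s}$ for some $C_\beta>0$.

**c.** For each $i$, the locations $x_{i1},\dots,x_{im_i}$ are independent, and each of them is independent of $\gamma_i$.

Part **c** is weaker than in [MZLWM], where each $x_{ij}$, the collection of fields, and the errors other than $\epsilon_{ij}$ are mutually independent. Part **b** needs a comment.

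**Remark 1 (Joint mixing).** In their Section 3, [MZLWM] describe the mixing condition as applying to the "full time-indexed process", and this is how we state it. Their displayed assumption lists the three component sequences separately. The two versions are equivalent when the three sequences are independent of one another, since total variation distance is subadditive over products.

In general, however, the theorem is false under separate mixing alone. Take $d=m_i=1$, $\gamma_i=0$ and $h(x)=2x-1$. Let the $x_i$ be i.i.d. uniform, let $Z$ be one independent random sign, and put $\epsilon_i=Zh(x_i)$. Each component sequence is i.i.d., Assumption 2 holds, and $x_i$ is independent of $(\epsilon_{i'})_{i'\ne i}$. Both $h$ and $-h$, suitably extended outside $[0,1]$, are admissible choices of $f^*$. Under either choice, all responses vanish with probability $1/2$, independently of the design. Hence no estimator is consistent for both.

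**Theorem 1.** *Let Assumptions 1–4 hold, with $\mathcal A_{nm}\asymp\max\{\sigma_\epsilon,\sigma_\gamma\}\log^{1/2}(nm)$. Let $\widehat f$ be the estimator (2) over $\mathcal F(L,r)$, in either of the following cases:*

- ***Case 1.*** *$L\asymp\log(nm)$ and $r\asymp M_{nm}$.*
- ***Case 2.*** *$L\asymp M_{nm}\log(nm)$ and $r$ is a sufficiently large constant.*

*Then, for all sufficiently large $n$,*

$$
\mathbb E\|\widehat f_{\mathcal A_{nm}}-f^*\|^2\lesssim(\sigma_\epsilon^2+\sigma_\gamma^2+1)\,\phi_{nm}\log^6(nm)+\frac{(\sigma_\epsilon^2+\sigma_\gamma^2)\log(nm)}{n}. \tag{3}
$$

*In particular, for any $a_n\to\infty$, with probability tending to one,*

$$
\|\widehat f_{\mathcal A_{nm}}-f^*\|^2\lesssim a_n(\sigma_\epsilon^2+\sigma_\gamma^2+1)\,\phi_{nm}\log^{7.3}(nm)+a_n\frac{(\sigma_\epsilon^2+\sigma_\gamma^2)\log(nm)}{n}. \tag{4}
$$

Inequality (4) is Theorem 1 of [MZLWM]. Three of the six logarithms in (3) come from the pseudodimension. Truncation, mixing and Fact C contribute one each.

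The next result contains the stochastic part of the argument. It involves neither networks nor the decomposition of the noise in (1).

**Theorem 2 (General function-class bound).** *Let $N\ge2$. Suppose that the locations within each row are i.i.d. with law $\mu$, and that $\zeta_{ij}=y_{ij}-f^*(x_{ij})$ satisfies*

$$
\mathbb E(\zeta_{ij}\mid x_{ij})=0,\qquad\mathbb E\zeta_{ij}^2\le\sigma^2.
$$

*Let $\beta(\cdot)$ bound the mixing coefficients of the rows, and let $\mathfrak F$ have pseudodimension at most $V$, where $V\ge1$. Take $S\in\mathbf Z^+$ and positive $A,T$ with $\|f^*\|_\infty\le A\le T$. Put $\tau=\max_{i,j}\mathbb E(|y_{ij}|-T)_+^2$. Then, for an absolute constant $C$,*

$$
\mathbb E\|\widehat f_A-f^*\|^2\le4\inf_{f\in\mathfrak F}\|f-f^*\|^2+C\left\{\frac Sn\left(\sigma^2+\frac{T^2V\log N}{m_0}\right)+nT^2\beta(S)+\tau\right\}. \tag{5}
$$

### 3.2 Comparison with Earlier Proofs

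The proof in [MZLWM] is the only earlier proof of (4) known to us. The table shows what replaces each of its parts.

| Task | [MZLWM], Sections S2, S3 and S8 | This paper |
|---|---|---|
| Measurement error | Chaining and peeling on each block | Bessel's inequality and contraction |
| Spatial noise | Further chaining and peeling, and a Hilbert-space covariance inequality | No separate argument |
| Comparison of norms | Chaining, peeling and a bound on a ratio process | Contraction |
| Temporal dependence | Three coupling constructions | One total variation bound |
| Complexity of the class | Covering numbers at all scales | Counting at one scale |

The closest other results concern independent rows. Yan, Yao and Zhou (2025) prove an oracle inequality with the same two-term structure, using the fixed point of a localized Rademacher complexity. Li (2026) separates the random fields from the conditional measurement noise, and combines a Hilbert-space bound with a finite net in the supremum norm. No such net exists for $\mathcal F(L,r)$, even after truncation, because the class contains arbitrarily steep functions. Both works take the observations in a row to be independent given its random field, which Assumptions 1–4 do not require.

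We borrow several ideas. Rademacher averages with a negative quadratic offset, and their bound for finite classes, are from Liang, Rakhlin and Sridharan (2015). Lemma 5 combines classical symmetrization with the contraction principle of Ledoux and Talagrand (1991), in the form proved by Meir and Zhang (2003). Comparing separated observations with independent ones in total variation follows Yu (1994). Splitting time into arithmetic progressions also appears in [MZLWM].

## 4 Conclusion

The temporal-spatial rate of [MZLWM] follows from contraction, Bessel's inequality and a union bound. Within a time point, only the locations need to be independent. The lower bound and the manifold results of that paper are separate statements, which we have not treated.

# Supplementary Material

## S1 Outline of the Proof of Theorem 1

Section S2 deduces Theorem 1 from Theorem 2 by choosing $T$ and $S$. Section S3 reduces Theorem 2 to bounded noise and independent rows. Section S4 settles that case.

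## S2 Proof of Theorem 1

### S2.1 Preliminary Result

Put $\alpha=\min_{(p,K)\in\mathcal P}p/K$, so that

$$
M_{nm}^{-4\alpha}=\phi_{nm},\qquad M_{nm}^2=nm\,\phi_{nm}. \tag{6}
$$

For the approximation error, [MZLWM] cite Theorem 3 of Kohler and Langer (2021). That citation would serve here too when the constants in Cases 1 and 2 are large. We give the usual composition argument instead, because with Fact A it covers arbitrary constants.

**Lemma 3.** *Under Assumption 3c, $\inf_{f\in\mathcal F(L,r)}\|f-f^*\|_\infty\lesssim(Lr)^{-2\alpha}$ whenever $L$ and $r$ exceed a fixed constant.*

*Proof.* We use induction on $l$. Coordinate functions on $[0,1]^d$ are represented exactly. Let $f^*=u(h_1,\dots,h_K)$. By induction, each $h_\nu$ is within $O((Lr)^{-2\alpha})$ of some $\widetilde h_\nu\in\mathcal F(\lfloor L/2\rfloor,\lfloor r/K\rfloor)$. The vector $(\widetilde h_\nu)_\nu$ takes values in a fixed cube. On that cube, Fact A gives a network $\widetilde u$ of depth $\lceil L/2\rceil$ and width $r$ within $O((Lr)^{-2\alpha})$ of $u$. The composition $\widetilde u(\widetilde h_1,\dots,\widetilde h_K)$ lies in $\mathcal F(L,r)$, and it has the required error because $u$ is Lipschitz. ∎

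### S2.2 Deduction from Theorem 2

**Step 1: the noise.** Since $x_{ij}$ is independent of $\gamma_i$, Assumption 2 gives the moment conditions of Theorem 2 with $\sigma^2=2(\sigma_\epsilon^2+\sigma_\gamma^2)$. With $\kappa^2=8\sigma_\epsilon^2+4/c_\gamma$, it also gives

$$
\mathbb P(|\zeta_{ij}|>t)\le2e^{-t^2/(8\sigma_\epsilon^2)}+M_\gamma e^{-c_\gamma t^2/4}\le(2+M_\gamma)e^{-t^2/\kappa^2}.
$$

Choose

$$
A=\mathcal A_{nm},\qquad T=A+\kappa\sqrt{\log N},\qquad S=\lceil2C_\beta^{-1}\log N\rceil.
$$

Then $T^2\lesssim(\sigma^2+1)\log N$ and $n\beta(S)\lesssim1/N$. Moreover,

$$
\tau\le\max_{i,j}\int_0^\infty2t\,\mathbb P\bigl(|\zeta_{ij}|>t+\kappa\sqrt{\log N}\bigr)\,dt\le\frac{(2+M_\gamma)\kappa^2}{N}.
$$

**Step 2: the network.** In both cases $Lr\asymp M_{nm}\log(nm)$. By Lemma 3, Fact B and (6), the infimum in (5) is $O(\phi_{nm})$, and we may take $V\lesssim nm\,\phi_{nm}\log^3(nm)$. Since $N\asymp nm_0\asymp nm$, the right side of (5) is at most a constant times

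$$
\phi_{nm}+\frac{\sigma^2\log(nm)}n+(\sigma^2+1)\left\{\phi_{nm}\log^6(nm)+\frac{\log(nm)}{nm}\right\}.
$$

As $\phi_{nm}\ge1/(nm)$, this proves (3). Markov's inequality gives (4) with probability at least $1-1/a_n$. ∎

## S3 Proof of Theorem 2

Put $B=2T$, $\mathcal G=\{f_T-f^*:f\in\mathfrak F\}$ and $\widehat g=\widehat f_T-f^*$. Every $g\in\mathcal G$ satisfies $|g|\le B$. Since $|f^*|\le A\le T$, we have $|\widehat f_A-f^*|\le|\widehat g|$. It therefore suffices to bound $\mathbb E\|\widehat g\|^2$. In this section, brackets without a subscript run over all $n$ rows.

**Step 1: bounded noise.** Write $\zeta=\xi+\eta$, where

$$
\xi_{ij}=(y_{ij})_T-\mathbb E\bigl((y_{ij})_T\mid x_{ij}\bigr).
$$

Conditional expectation minimizes mean squared error, and $|(y_{ij})_T-f^*(x_{ij})|\le|\zeta_{ij}|$. Hence

$$
|\xi_{ij}|\le B,\qquad\mathbb E(\xi_{ij}\mid x_{ij})=0,\qquad\mathbb E\xi_{ij}^2\le\sigma^2. \tag{7}
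$$

The remainder $\eta_{ij}$ is $y_{ij}-(y_{ij})_T$ minus its conditional mean, so $\mathbb E\eta_{ij}^2\le\tau$.

**Step 2: the basic inequality.** For all real $y$ and $v$,

$$
(y-v_T)^2\le(y-v)^2+(|y|-T)_+^2.
$$

By symmetry, it suffices to check this for $v>T$. In that case, the first term on the right bounds the left side if $y\le T$, and the second does if $y>T$.

Fix $f\in\mathfrak F$ with $\|f\|<\infty$. The last inequality and (2) give

$$
\langle(y-\widehat f_T)^2\rangle\le\langle(y-f)^2\rangle+\langle(|y|-T)_+^2\rangle.
$$

Subtracting $\langle\zeta^2\rangle$ and taking expectations, we get $\mathbb E\langle\widehat g^2-2\zeta\widehat g\rangle\le n(\|f-f^*\|^2+\tau)$. Since $4\eta\widehat g\le\widehat g^2+4\eta^2$, it follows that

$$
\mathbb E\langle\widehat g^2-4\xi\widehat g\rangle\le n\bigl(2\|f-f^*\|^2+6\tau\bigr). \tag{8}
$$

**Step 3: independent rows.** Partition $\{1,\dots,n\}$ into its nonempty residue classes $I$ modulo $S$, and put

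$$
\Phi_I=\sup_{g\in\mathcal G}\Bigl\{\tfrac{|I|}2\|g\|^2+\langle4\xi g-g^2\rangle_I\Bigr\}.
$$

Taking $g=\widehat g$ in each supremum gives

$$
\tfrac n2\|\widehat g\|^2\le\langle\widehat g^2-4\xi\widehat g\rangle+\sum_I\Phi_I. \tag{9}
$$

Each $\Phi_I$ is a function of $(D_i)_{i\in I}$, and $|\Phi_I|\le6|I|B^2$. Consecutive times in $I$ are $S$ apart. Making the last row independent of the earlier ones therefore changes the joint law by at most $\beta(S)$ in total variation. Repeating this, we find that the law of $(D_i)_{i\in I}$ is within $n\beta(S)$ of the product of the laws of the rows. If $\mathbb E^\circ$ denotes expectation under that product, then

$$
\mathbb E\Phi_I\le\mathbb E^\circ\Phi_I+12|I|B^2n\beta(S). \tag{10}
$$

Under the product law, (7) still holds, and all the $x_{ij}$ with $i\in I$ are i.i.d. The following bound is proved in Section S4.

**Proposition 4.** *For an absolute constant $C$,*

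$$
\mathbb E^\circ\Phi_I\le128\sigma^2+\frac{CB^2V\log N}{m_0}.
$$

There are at most $S$ classes $I$, and their sizes sum to $n$. Take expectations in (9), insert (8), (10) and Proposition 4, and divide by $n/2$. This gives (5). ∎

## S4 Technical Results for Independent Rows

### S4.1 Symmetrization and Contraction

*Random signs* are independent, uniform on $\{-1,1\}$, and independent of all other variables.

**Lemma 5.** *Let $z_1,\dots,z_q$ be independent, let $w_1,\dots,w_q\ge0$, and let $e_1,\dots,e_q$ be random signs. For $\theta$ in a countable set, let $h_{\theta\nu}$ be measurable functions with values in a bounded interval $J$, and let $c(\theta)$ be deterministic and bounded. If $\psi:J\to\mathbb R$ is $\lambda$-Lipschitz and $F_\nu(\theta)=w_\nu\psi(h_{\theta\nu}(z_\nu))$, then*

$$
\mathbb E\sup_\theta\Bigl\{\sum_\nu\bigl(F_\nu(\theta)-\mathbb EF_\nu(\theta)\bigr)-c(\theta)\Bigr\}\le\mathbb E\sup_\theta\Bigl\{2\lambda\sum_\nu e_\nu w_\nu h_{\theta\nu}(z_\nu)-c(\theta)\Bigr\}.
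$$

*Proof.* Let $F'_\nu$ be computed from an independent copy of $(z_\nu)_\nu$. By Jensen's inequality and symmetry, the left side is at most

$$
\mathbb E\sup_\theta\Bigl\{\sum_\nu e_\nu(F_\nu-F_\nu')-c\Bigr\}\le\mathbb E\sup_\theta\Bigl\{2\sum_\nu e_\nu F_\nu-c\Bigr\},
$$

where we assigned $c/2$ to each copy.

Now fix all variables except one sign $e_\nu$, and collect the terms not involving it in $b(\theta)$. Put $H(\theta)=\lambda w_\nu h_{\theta\nu}(z_\nu)$. The average of the last supremum over $e_\nu$ is

$$
\tfrac12\sup_{\theta,\theta'}\bigl\{b(\theta)+b(\theta')+2F_\nu(\theta)-2F_\nu(\theta')\bigr\}\le\tfrac12\sup_{\theta,\theta'}\bigl\{b(\theta)+b(\theta')+2|H(\theta)-H(\theta')|\bigr\}.
$$

By symmetry in $\theta$ and $\theta'$, the absolute value may be dropped. The result is the same average with $H$ in place of $F_\nu$. Make this replacement for each $\nu$ in turn. ∎

### S4.2 Proof of Proposition 4

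Write $k=|I|$, $\langle\cdot\rangle=\langle\cdot\rangle_I$ and $\mathbb E=\mathbb E^\circ$. Let $e=(e_{ij})$ be random signs, one for each observation. Put $\Lambda=128B$ and

$$
R=\mathbb E\sup_{g\in\mathcal G}\bigl\{\Lambda\langle eg\rangle-k\|g\|^2\bigr\}.
$$

We bound every term by this finite quantity.

**Step 1: the squares.** The maps $v\mapsto\pm v^2$ are $2B$-Lipschitz on $[-B,B]$, and hence $(\Lambda/8)$-Lipschitz. Lemma 5, applied to the $x_{ij}$, gives for either sign

$$
\mathbb E\sup_g\Bigl\{\pm\bigl(\langle g^2\rangle-k\|g\|^2\bigr)-\tfrac k4\|g\|^2\Bigr\}\le\frac R4. \tag{11}
$$

**Step 2: the size of $R$.** Let $R_0=\mathbb E\sup_g\langle\Lambda eg-g^2/2\rangle$. We have

$$
\Lambda\langle eg\rangle-k\|g\|^2\le\langle\Lambda eg-g^2/2\rangle+\tfrac12\bigl\{\langle g^2\rangle-\tfrac{5k}4\|g\|^2\bigr\}.
$$

So (11), with the plus sign, gives $R\le R_0+R/8$.

To bound $R_0$, condition on the locations and round each $f_T(x_{ij})$ up to a multiple of $T/N$. Since $k\le N/m_0$, this changes $\langle\Lambda eg-g^2/2\rangle$ by at most $k(\Lambda+B)T/N\le\Lambda^2/m_0$. The rounded array is determined by the indicators

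$$
\mathbf 1\{f(x_{ij})>\nu T/N\},\qquad\nu=-N,\dots,N-1.
$$

There are at most $2N^2$ of these. By Fact C, rounding leaves at most $(2N^2+1)^V$ arrays $v$ in place of the arrays $(g(x_{ij}))$.

For each such $v$, and with $t=m_0/\Lambda^2$, the inequality $\cosh a\le e^{a^2/2}$ gives

$$
\mathbb E_e\exp\bigl(t\langle\Lambda ev-v^2/2\rangle\bigr)\le\exp\Bigl(\sum_{i,j}\frac{tv_{ij}^2}{2m_i}\Bigl(\frac{m_0}{m_i}-1\Bigr)\Bigr)\le1.
$$

Bound the maximum of these exponentials by their sum and apply Jensen's inequality. The expected maximum of $\langle\Lambda ev-v^2/2\rangle$ is then at most $t^{-1}V\log(2N^2+1)$. Thus

$$
R\le\frac87R_0\le\frac{8\Lambda^2}{7m_0}\bigl(1+V\log(2N^2+1)\bigr). \tag{12}
$$

**Step 3: the noise.** We claim that

$$
U:=\mathbb E\sup_g\Bigl\{4\langle\xi g\rangle-\tfrac k4\|g\|^2\Bigr\}\le128\sigma^2+\frac R8. \tag{13}
$$

Let $\omega=(\omega_i)_{i\in I}$ be random signs, one for each row. Inside brackets, $\omega$ stands for the array $\omega_{ij}=\omega_i$. By (7), the contribution of each row to $\langle\xi g\rangle$ has mean zero. Lemma 5, applied to the independent rows and the identity map, gives

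$$
U\le\mathbb E\,\mathbb E_\omega\sup_g\Bigl\{8\langle\omega\xi g\rangle-\tfrac k4\|g\|^2\Bigr\}.
$$

To move the average over $\omega$ inside the supremum, we let $g$ depend on $\omega$. For a family $G=(g_\omega)_{\omega\in\{-1,1\}^I}$ of members of $\mathcal G$, define

$$
u_i(x)=\mathbb E_\omega[\omega_ig_\omega(x)],\qquad\|G\|^2=\mathbb E_\omega\|g_\omega\|^2,
$$

and write $u$ for the array $u_i(x_{ij})$. The previous bound becomes

$$
U\le\mathbb E\sup_G\Bigl\{8\langle\xi u\rangle-\tfrac k4\|G\|^2\Bigr\}. \tag{14}
$$

The signs $\omega_i$ are orthonormal. Bessel's inequality at each $x$, integrated against $\mu$, gives

$$
\sum_{i\in I}\|u_i\|^2\le\|G\|^2. \tag{15}
$$

We now remove $\xi$ from the supremum by means of the Huber function

$$
\psi(v)=\max_{|z|\le B}\bigl(8zv-128z^2/k\bigr).
$$

It is $8B$-Lipschitz, and maximizing over all real $z$ shows that $\psi(v)\le kv^2/8$. Since $|\xi_{ij}|\le B$, the definition of $\psi$ and (15) give, for each fixed $G$,

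$$
8\langle\xi u\rangle\le\frac{128}k\langle\xi^2\rangle+\langle\psi(u)\rangle,\qquad\mathbb E\langle\psi(u)\rangle\le\tfrac k8\|G\|^2.
$$

Also $\mathbb E\langle\xi^2\rangle\le k\sigma^2$. Hence (14) implies

$$
U\le128\sigma^2+\mathbb E\sup_G\Bigl\{\langle\psi(u)\rangle-\mathbb E\langle\psi(u)\rangle-\tfrac k8\|G\|^2\Bigr\}.
$$

The supremum runs over a deterministic set, and the only random variables left in it are the independent locations $x_{ij}$. Lemma 5 therefore applies with one sign per observation. It bounds the last expectation by

$$
\mathbb E\sup_G\Bigl\{16B\langle eu\rangle-\tfrac k8\|G\|^2\Bigr\}=\frac18\,\mathbb E_\omega\,\mathbb E\sup_g\bigl\{\Lambda\langle\omega eg\rangle-k\|g\|^2\bigr\}=\frac R8.
$$

The first equality reverses the passage from $g$ to $G$. The second holds because, for each fixed $\omega$, the array $(\omega_ie_{ij})$ has the same law as $(e_{ij})$. This proves (13).

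Finally, adding (13) to (11), with the minus sign, gives $\mathbb E\Phi_I\le128\sigma^2+3R/8$. The proposition follows from (12). ∎

## References

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20(63), 1–17.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49, 2231–2249.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Ma, M. and Safikhani, A. (2022). Theoretical analysis of deep neural networks for temporally dependent observations. *Advances in Neural Information Processing Systems* 35.

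[MZLWM] Madrid Padilla, C. M., Zhang, Z., Luo, X., Wang, D. and Madrid Padilla, O. H. (2024). Dense ReLU neural networks for temporal-spatial modeling. arXiv:2411.09961.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Yan, S., Yao, F. and Zhou, H. (2025). Deep regression for repeated measurements. *Journal of the American Statistical Association*. arXiv:2302.13908.

Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. *Applied and Computational Harmonic Analysis*. Theorem numbering follows arXiv:2409.00901.

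Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22, 94–116.
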